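# The Proximal Method with Improvement Function Reaches KKT Accuracy at Optimal Rates without a Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal-type method of Sempere, de Oliveira and Royset computes model-critical points of nonsmooth and nonconvex constrained problems. Model criticality is a condition of Fritz John type, and at a degenerate point it may say nothing about the objective. This work shows that, once an iterate is strictly feasible, the method also drives an unscaled KKT gap to zero along a computable subsequence, with no constraint qualification. The only change is a stricter descent test, which is automatically passed in the difference-of-convex setting. A feasible point with gap at most $\eta$ is reached within $(1+\eta/s_0)e^{\Delta/\eta}$ serious steps, where $s_0$ is the initial slack and $\Delta$ the total decrease of the objective. If the constraint has Łojasiewicz exponent $\theta<1$, the same method needs only $O(\eta^{-1/(1-\theta)})$ steps, and all its cluster points are asymptotically KKT. Lower bounds for randomized methods match both estimates up to constant factors, the first one when $s_0\le\eta$.

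## 1 Introduction

Improvement functions allow an algorithm to handle a nonlinear constraint without a penalty parameter. They originate in the methods of centers and of feasible directions [12, 15, 19] and are now common in nonsmooth optimization [4, 17]. Sempere, de Oliveira and Royset [18] give the approach a general form, in which the improvement function is approximated by a minimum of finitely many convex models. Their main theorem [18, Thm. 4.1] states that, under an epigraphical nesting condition, the cluster points of a bounded sequence of iterates are *model critical*. They leave rates of convergence for future research.

Model criticality allows the objective to carry zero weight. For instance, with smooth data every point where the constraint and its gradient vanish is model critical. Recent analyses of related methods share this limitation. Jia and Grimmer [13] obtain approximate Fritz John points of weakly convex problems, and approximate KKT points under a strong Mangasarian–Fromovitz condition. The level-constrained method of [9] also relies on a constraint qualification. Li and Milz [14] prove a Fritz John rate for a method of Topkis–Veinott type. They remark that a KKT rate would require, for example, a uniform positive lower bound on the weight of the objective.

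Other families of methods, such as augmented Lagrangian and barrier methods for smooth problems, are known to satisfy sequential KKT conditions [1, 3, 16]. Complexity bounds for unscaled KKT conditions at nearly feasible points are given in [7]. For strictly feasible points, Hinder and Ye [11] observe that classical analyses of the logarithmic barrier implicitly give exponential bounds, and they obtain polynomial bounds for a Fritz John condition.

We show that the method of [18] needs no lower bound on the weight of the objective. The reason is the inequality
$$
\frac1{\text{predicted decrease}}\;\le\;\frac1{\text{slack}}+\frac1{\text{KKT gap}} .
$$
After a serious step, both the new slack and the decrease of the objective are at least the predicted decrease. As long as the gap stays above $\eta$, the slack therefore decays no faster than $\eta/k$, and the objective decreases like a harmonic series. This cannot continue forever. The argument covers nonsmooth data, inexact subproblems and nonconvex models, and it yields a stopping test that uses only function values. Without knowing how degenerate the constraint is, the method attains the best possible rate for every Łojasiewicz exponent $\theta\in(0,1)$, as well as in the absence of any regularity.

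Section 2 recalls the framework of [18], and Section 3 defines the KKT gap. Section 4 contains the algorithm and the main theorem. Section 5 treats constraints with a Łojasiewicz exponent and checks the assumptions for the problem classes of [18]. Section 6 proves the lower bounds, and Section 7 concludes.

*Notation:* The norm is Euclidean, $N_X$ is the normal cone to a convex set $X$, and ${\rm i}_X$ is its indicator function. We write $[t]_+=\max\{t,0\}$. Subdifferentials of models refer to their first argument.

## 2 Setting and Prerequisites

Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f,c:\mathbb R^n\to\mathbb R$ be locally Lipschitz. The problem is
$$
\min_{x\in X} f(x)\quad\text{s.t.}\quad c(x)\le0. \tag{1}
$$
Its feasible set is denoted by $X^c$. A point $x\in X$ is *strictly feasible* if $c(x)<0$, and $|c(x)|$ is then its *slack*.

**Improvement function.** For a fixed $\rho\ge0$, set
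$$
H(y;x)=\max\{f(y)-\tau_f(x),\,c(y)\},\qquad \tau_f(x)=f(x)+\rho[c(x)]_+ .
$$
Then $H(x;x)=[c(x)]_+$ and $c(y)\le H(y;x)$. If $x$ is feasible, also $f(y)-f(x)\le H(y;x)$.

**Model criticality.** The following requirements are those of [18].

**Assumption 1.** For each $x\in X$, $\mathcal M(\cdot;x)=\min_{a\in A(x)}\mathcal M_a(\cdot;x)$, where $A(x)$ is finite and each $\mathcal M_a(\cdot;x):\mathbb R^n\to\mathbb R$ is convex. Moreover, $\mathcal M(x;x)=H(x;x)$, and there is $\bar\mu\ge0$ such that
$$
H(y;x)\le\mathcal M(y;x)+\tfrac{\bar\mu}2\|y-x\|^2\qquad\forall x,y\in X .
$$

Let $A_H(\bar x)=\{a\in A(\bar x):\mathcal M_a(\bar x;\bar x)=H(\bar x;\bar x)\}$. A point $\bar x\in X$ is *M-critical* if it minimizes $\mathcal M_a(\cdot;\bar x)$ over $X$ for all $a\in A_H(\bar x)$. It is *FM-critical* if it is also feasible.

**Epigraphical nesting.** We say that *nesting holds* at a cluster point $\bar x$ of $\{x^k\}$ if there is a subsequence $x^{k_i}\to\bar x$ such that each $y\in X$ is the limit of points $z^i\in X$ with
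$$
\limsup_i\mathcal M(z^i;x^{k_i})\le\min_{a\in A_H(\bar x)}\mathcal M_a(y;\bar x). \tag{2}
$$
This is hypothesis (iii) of [18, Thm. 4.1], written with sequences.

## 3 Model and a Sequential Optimality Condition

To speak of multipliers, the model must distinguish the objective from the constraint. All the models constructed in [18] do so (see Section 5.2).

**Assumption 2.** For each $x\in X$ and $a\in A(x)$,
$$
\mathcal M_a(\cdot;x)=\max\{F_a(\cdot;x)-\tau_f(x),\,C_a(\cdot;x)\},
$$
where $F_a(\cdot;x),C_a(\cdot;x):\mathbb R^n\to\mathbb R$ are convex, and:

- (a) the set $A_0(x)=\{a\in A(x):F_a(x;x)=f(x),\ C_a(x;x)=c(x)\}$ is nonempty;
- (b) $f(y)\le F_a(y;x)+\frac{\bar\mu}2\|y-x\|^2$ and $c(y)\le C_a(y;x)+\frac{\bar\mu}2\|y-x\|^2$ for all $y\in X$.

Fix $x\in X^c$, $a\in A_0(x)$, $u\ge0$ and $\mu>0$. With the model Lagrangian $L(y)=F_a(y;x)+uC_a(y;x)$, define
$$
R_a^\mu(x,u)=(1+u)\max_{y\in X}\Big\{L(x)-L(y)-\frac{(1+u)\mu}2\|y-x\|^2\Big\}\ \ge 0. \tag{3}
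$$
For linear models and $X=\mathbb R^n$, this equals $\|\nabla f(x)+u\nabla c(x)\|^2/(2\mu)$. The residual is thus not divided by the size of the multiplier.

**Definition 3.1 (KKT gap and K-criticality).** The *KKT gap* at $x\in X^c$ is
$$
\Gamma_\mu(x)=\max_{a\in A_0(x)}\Gamma^a_\mu(x),\qquad \Gamma_\mu^a(x)=\inf_{u\ge0}\big\{u|c(x)|+R^\mu_a(x,u)\big\}.
$$
A point $\bar x$ is *asymptotically KKT* (*K-critical*) if there are feasible points $z^i\to\bar x$ with $\Gamma_\mu(z^i)\to0$.

By item (i) below, K-criticality does not depend on $\mu$.

**Lemma 3.1.** *Let $x\in X^c$ and $a\in A_0(x)$.*

- (i) *If $\mu'\ge\mu$, then $\Gamma_{\mu'}(x)\le\Gamma_\mu(x)\le(\mu'/\mu)\Gamma_{\mu'}(x)$.*
- (ii) *If $u|c(x)|+R_a^\mu(x,u)\le\eta$, the maximizer $y$ in (3) satisfies*
$$
(1+u)\|y-x\|\le\sqrt{2\eta/\mu},\qquad {\rm dist}\big(0,\partial F_a(y;x)+u\partial C_a(y;x)+N_X(y)\big)\le\sqrt{2\mu\eta}.
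$$
- (iii) *If $y\in X$ and $C_a(y;x)\le0$, then $\Gamma^a_\mu(x)\ge f(x)-F_a(y;x)-\frac\mu2\|y-x\|^2$.*

*Proof.* For $y\in X$ and $t\in(0,1]$, the point $y_t=x+t(y-x)\in X$ satisfies
$$
L(x)-L(y_t)\ge t\,(L(x)-L(y)). \tag{4}
$$
With $t=\mu/\mu'$ this gives $R_a^{\mu'}\ge(\mu/\mu')R_a^\mu$. Since $R_a^{\mu'}\le R_a^\mu$, item (i) follows.

In (ii), optimality of $y$ shows that $(1+u)\mu(x-y)$ belongs to $\partial F_a(y;x)+u\partial C_a(y;x)+N_X(y)$. Strong concavity in (3) gives $R_a^\mu(x,u)\ge(1+u)^2\frac\mu2\|y-x\|^2$, and both bounds follow.

For (iii), (4) with $t=1/(1+u)$ gives $R_a^\mu(x,u)\ge L(x)-L(y)-\frac\mu2\|y-x\|^2$. Add $u|c(x)|=-uc(x)$ and use $uC_a(y;x)\le0$. ∎

The classical barrier argument shows that K-criticality is a necessary optimality condition.

**Theorem 3.1.** *Under Assumption 2, every local solution $\bar x$ of (1) that is a limit of strictly feasible points is K-critical.*

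*Proof.* Let $B$ be a closed ball centered at $\bar x$ such that $\bar x$ minimizes $f$ on $X^c\cap B$. For $\tau>0$, let $x_\tau$ minimize $f+\|\cdot-\bar x\|^2-\tau\log(-c)$ over the strictly feasible points of $B$. It exists because the level sets are compact. Comparison with a strictly feasible $z\in B$ gives
$$
\limsup_{\tau\downarrow0}\|x_\tau-\bar x\|^2\le f(z)-f(\bar x)+\|z-\bar x\|^2 .
$$
Letting $z\to\bar x$ shows that $x_\tau\to\bar x$.

Take $x=x_\tau\in{\rm int}\,B$ and $a\in A_0(x)$. The point $x$ remains a local minimizer on $X$ when $f$ and $c$ are replaced by their majorants from Assumption 2(b). Put $u=\tau/|c(x)|$. Taking directional derivatives and using the convexity of $L$, we obtain
$$
L(x)-L(y)\le2\|x-\bar x\|\,\|y-x\|\qquad\forall y\in X .
$$
Hence $\Gamma_\mu(x_\tau)\le\tau+2\|x_\tau-\bar x\|^2/\mu\to0$. ∎

**Example 3.1.** Let $f(x)=x_1$, $c(x)=(\|x\|^2-1)^3$ and $X=\{\|x\|\le2\}$, with linear models. Every point of the unit sphere is FM-critical, including the maximizer of $f$ on $X^c$. Since $\nabla c(x)$ is a nonnegative multiple of $x$, Lemma 3.1(ii) shows that the only K-critical point is the solution $(-1,0,\dots,0)$. No KKT multiplier exists there.

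## 4 Algorithm and Convergence Analysis

**Algorithm 1** (Proximal method with improvement function). Choose $x^0\in X$, $\kappa>0$, $\lambda\in[0,\kappa)$, $\mu^0\ge\kappa$ and $\nu>0$. For $k=0,1,\dots$:

1. With $v^k:=\min_{y\in X}\{\mathcal M(y;x^k)+\frac{\mu^k}2\|y-x^k\|^2\}$, find $y^k\in X$ such that
$$
\mathcal M(y^k;x^k)+\tfrac{\mu^k}2\|y^k-x^k\|^2\le v^k+\tfrac\lambda2\|y^k-x^k\|^2 .
$$
2. If $y^k=x^k$, stop.
3. If
$$
H(y^k;x^k)\le\mathcal M(y^k;x^k)+\tfrac{\mu^k-\kappa}2\|y^k-x^k\|^2, \tag{5}
$$
set $x^{k+1}=y^k$ and $\mu^{k+1}=\mu^k$ (*serious step*). Otherwise set $x^{k+1}=x^k$ and choose $\mu^{k+1}\ge\mu^k+\nu$ (*null step*).

The subproblem is solvable, because its objective is a finite minimum of strongly convex functions. At a serious step,
$$
H(x^{k+1};x^k)\le v^k-\tfrac{\kappa-\lambda}2\|x^{k+1}-x^k\|^2,\qquad v^k\le H(x^k;x^k). \tag{6}
$$

**Remark 4.1.** Algorithm 1 differs from the method of [18], run with zero tolerance, only in the descent test. Test (5) is of the usual backtracking type [6]. By (6), it implies the test of [18], namely
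$$
H(y^k;x^k)\le H(x^k;x^k)-\tfrac{\kappa-\lambda}2\|y^k-x^k\|^2 . \tag{7}
$$
Both tests are passed whenever $\mu^k\ge\bar\mu+\kappa$. Our results therefore apply to the unmodified method if $\mu^0\ge\bar\mu+\kappa$. This always holds for the difference-of-convex and classification models of [18], where $\bar\mu=0$.

The analysis rests on the next inequality.

**Lemma 4.1 (Harmonic inequality).** *Let Assumption 2 hold, and let $x\in X$ have slack $s=-c(x)>0$. For $a\in A_0(x)$, put $v_a=\min_{y\in X}\{\mathcal M_a(y;x)+\frac\mu2\|y-x\|^2\}$. Then*
$$
-v_a\ \ge\ \frac{s\,\Gamma_\mu^a(x)}{s+\Gamma_\mu^a(x)} .
$$

*Proof.* The optimality condition for a maximum of two convex functions provides $\alpha\in[0,1]$ with
$$
v_a=\min_{y\in X}\Big\{\alpha\big(F_a(y;x)-f(x)\big)+(1-\alpha)C_a(y;x)+\tfrac\mu2\|y-x\|^2\Big\}.
$$
Equivalently,
$$
-v_a=(1-\alpha)s+Q, \tag{8}
$$
where
$$
Q=\max_{y\in X}\Big\{\alpha\big(f(x)-F_a(y;x)\big)+(1-\alpha)\big(c(x)-C_a(y;x)\big)-\tfrac\mu2\|y-x\|^2\Big\}\ge0 .
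$$
If $\alpha=0$, then $-v_a\ge s$ and we are done.

Otherwise set $u=(1-\alpha)/\alpha$, $P=us$ and $R=R_a^\mu(x,u)$. Since $1+u=1/\alpha$, we have $Q=\alpha^2R$. The function $\pi(t)=st/(s+t)$ is increasing and concave on $[0,\infty)$, with
$$
\pi(P)=(1-\alpha)s,\qquad \pi'(P)=\alpha^2 .
$$
Therefore
$$
-v_a=\pi(P)+\pi'(P)R\ \ge\ \pi(P+R)\ \ge\ \pi(\Gamma^a_\mu(x)).\qquad ∎
$$

If the algorithm stops, then $v^k=H(x^k;x^k)$. In that case $x^k$ is M-critical by convexity of the $\mathcal M_a$, and Lemma 4.1 gives $\Gamma_{\mu^k}(x^k)=0$ if $c(x^k)<0$. From now on we assume that the algorithm does not stop.

By (6), a serious step from a feasible point leads to a strictly feasible point. Thus, if some iterate is feasible, we may discard finitely many iterations and assume that $c(x^0)<0$. In that case we write $s_k=|c(x^k)|$, and at serious steps we put
$$
\delta_k=-H(x^{k+1};x^k)>0,\qquad
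\gamma_k=\begin{cases}(1/\delta_k-1/s_k)^{-1}&\text{if }\delta_k<s_k,\\ +\infty&\text{otherwise.}\end{cases}
$$
At null steps we put $\gamma_k=+\infty$. These numbers involve only function values that the algorithm has already computed.

**Theorem 4.1.** *Under Assumption 1, Algorithm 1 performs at most $\lceil[\bar\mu+\kappa-\mu^0]_+/\nu\rceil$ null steps, and the following holds.*

- (a) *Every cluster point of $\{x^k\}$ at which nesting holds is M-critical.*

*Suppose in addition that Assumption 2 holds, that $c(x^0)<0$, and that $\Delta:=f(x^0)-\lim_kf(x^k)$ is finite. (The last condition holds whenever there is a cluster point.) Then, without any nesting hypothesis:*

- (b) *$\Gamma_{\mu^k}(x^k)\le\gamma_k$ for all $k$. For every $\eta>0$, an index $k$ with $\gamma_k\le\eta$ is reached after at most*
$$
\Big(1+\frac\eta{s_0}\Big)\big(e^{\Delta/\eta}-1\big) \tag{9}
$$
*serious steps. Moreover, $\min_{j\le k}\gamma_j=o(1/\log k)$.*
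- (c) *Let $\hat x^k$ be an iterate $x^j$, $j\le k$, with the smallest $\gamma_j$. Every cluster point of $\{\hat x^k\}$ is a K-critical cluster point of $\{x^k\}$.*

*In particular, if $\{x^k\}$ is bounded and nesting holds at its cluster points, as assumed in [18], then $\{\hat x^k\}$ has cluster points, and all of them are both FM-critical and K-critical.*

*Proof.* Assumption 1 implies (5) when $\mu^k\ge\bar\mu+\kappa$, which gives the bound on null steps. Hence all late steps are serious and use one value $\mu'$.

**Claim 1: Item (a) holds.** Let $\bar x$ be a cluster point, and let $k$ be large. If no iterate is feasible, (6) gives
$$
0\le H(x^k;x^k)-v^k\le c(x^k)-c(x^{k+1}).
$$
Otherwise the same inequalities hold with $f$ in place of $c$. A monotone sequence with a convergent subsequence converges, so $H(x^k;x^k)-v^k\to0$ in both cases.

Now take $y\in X$, $a\in A_H(\bar x)$ and $z^i$ as in (2). Then
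$$
H(\bar x;\bar x)=\lim_iv^{k_i}\le\limsup_i\Big\{\mathcal M(z^i;x^{k_i})+\tfrac{\mu'}2\|z^i-x^{k_i}\|^2\Big\}\le\mathcal M_a(y;\bar x)+\tfrac{\mu'}2\|y-\bar x\|^2 .
$$
The left-hand side equals $\mathcal M_a(\bar x;\bar x)$. Replace $y$ by $\bar x+t(y-\bar x)$, use convexity, divide by $t$ and let $t\downarrow0$. This gives $\mathcal M_a(\bar x;\bar x)\le\mathcal M_a(y;\bar x)$.

**Claim 2: $\gamma_k$ bounds the gap.** The value $v^k$ is the smallest of the optimal values of the convex subproblems. So (6) and Lemma 4.1 give, at every serious step,
$$
\min\{s_{k+1},\,f(x^k)-f(x^{k+1})\}\ \ge\ \delta_k\ \ge\ \frac{s_k\Gamma_{\mu^k}(x^k)}{s_k+\Gamma_{\mu^k}(x^k)} . \tag{10}
$$
If $\gamma_k$ is finite, then $\delta_k=s_k\gamma_k/(s_k+\gamma_k)$, and the claim follows by monotonicity.

**Claim 3: Bound (9) holds.** Null steps change neither $x^k$ nor $s_k$, so here we index serious steps only. Suppose that $\gamma_j>\eta$ for $j=0,\dots,K-1$. Then $1/\delta_j\le1/s_j+1/\eta$, while $1/s_{j+1}\le1/\delta_j$ by (10). By induction, $1/\delta_j\le1/s_0+(j+1)/\eta$. Hence
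$$
\Delta\ \ge\ \sum_{j=0}^{K-1}\delta_j\ \ge\ \eta\sum_{j=1}^K\frac1{j+\eta/s_0}\ \ge\ \eta\log\Big(1+\frac K{1+\eta/s_0}\Big),
$$
so $K$ is at most (9).

**Claim 4: The asymptotic statements hold.** Fix $p$ beyond the last null step, and let $\Delta_p=f(x^p)-\lim_kf(x^k)>0$. Apply Claim 3 from index $p$ with $\eta=2\Delta_p/\log k$. The resulting bound is $O(\sqrt k)$, which is less than $k-p$ for large $k$. Thus
$$
\limsup_k\,(\log k)\min_{j\le k}\gamma_j\le2\Delta_p .
$$
Letting $p\to\infty$ completes (b).

All $\gamma_j$ are positive and their infimum is zero, so the index of $\hat x^k$ tends to infinity. By Claim 2, $\Gamma_{\mu'}(\hat x^k)\to0$, which proves (c). ∎

Neither test (5) nor the existence of a feasible iterate can simply be dropped.

**Example 4.1.** Let $X=(-\infty,3]\times\mathbb R$, $f(z,w)=-z$ and $c(z,w)=g(w)$. Use linear models, $\kappa=1/2$ and $\lambda=0$. Lemma 3.1(iii) with $y=x+(1,0)$ gives $\Gamma_1(x)\ge1/2$ at all feasible points with $z\le2$. So no point with $z<2$ is K-critical.

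*Test (7) is not enough.* Let $w_k=2^{-k-1}$, and prescribe
$$
g(w_k)=-w_k^2\Big(1-\frac1{4(1-w_k^2)}\Big),\qquad g'(w_k)=\frac{w_k}{2(1-w_k^2)} .
$$
Use cubic Hermite interpolation between these nodes, set $g=0$ on $(-\infty,0]$, and continue $g$ affinely beyond $w_0$. On the $k$th interval, of length $w_k/2$, the prescribed values are $O(w_k^2)$ and the slopes are $O(w_k)$. Hence $g'$ is Lipschitz, and Assumptions 1 and 2 hold.

Take $\mu^0=1$ and $x^0=(0,w_0)$. At $(z_k,w_k)$ the subproblem yields the step $d=(w_k^2,-w_k/2)$. Indeed, both branches of the model equal $-w_k^2$ there, and $d=-w_k^2\nabla f-(1-w_k^2)\nabla c$. Since
$$
H(x^k+d;x^k)\le-w_k^2/6\le-\|d\|^2/4,
$$
test (7) accepts every step. The iterates converge to $(1/3,0)$, which is not K-critical.

*A feasible limit is not enough.* Let $g(w)=w^2$, $\mu^0=4$ and $x^0=(0,1)$. Algorithm 1 generates the infeasible points $x^k=(0,2^{-k})$. Their limit is FM-critical but not K-critical.

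## 5 Constraints with a Łojasiewicz Exponent

The same algorithm is much faster if the constraint does not flatten too quickly near its zero level. For $a\in A_0(x)$, let
$$
E_a^\mu(x)=c(x)-\min_{y\in X}\big\{C_a(y;x)+\tfrac\mu2\|y-x\|^2\big\}.
$$

**Assumption 3.** There are $\theta\in[0,1)$ and $\sigma,G,\bar s>0$, with $\sigma\bar s^{\,\theta}\le G$, such that for all $x\in X$ with $-\bar s\le c(x)<0$ and all $a\in A_0(x)$:

- (a) $|F_a(y;x)-f(x)|\le G\|y-x\|$ for all $y\in X$;
- (b) $2\mu E_a^{\mu}(x)\ge\sigma^2|c(x)|^{2\theta}$ for $\mu=\mu^0$.

By the scaling argument (4), $\mu E_a^\mu(x)$ is nondecreasing in $\mu$. So (b) holds for all $\mu\ge\mu^0$.

For a linear model and $X=\mathbb R^n$, condition (b) reads $\|\nabla c(x)\|\ge\sigma|c(x)|^\theta$. When $\theta>0$ this is not a constraint qualification: it holds in Example 3.1 with $\theta=2/3$.

For $\eta>0$, put
$$
s_\eta=\min\Big\{\bar s,\ \Big(\frac{\sigma\eta}{32G}\Big)^{1/(1-\theta)}\Big\}.
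$$
Below this level, a large gap forces the slack to grow.

**Lemma 5.1.** *Let Assumptions 1–3 hold. If step $k$ is serious, $x^k$ is strictly feasible, $s_k\le s_\eta$ and $\Gamma_{\mu^k}(x^k)>\eta$, then*
$$
\delta_k\ \ge\ s_k+\frac{\eta\sigma^2}{128G^2}\,s_k^{2\theta}+\frac{\kappa-\lambda}2\|x^{k+1}-x^k\|^2 . \tag{11}
$$

*Proof.* Drop the index $k$, choose $a\in A_0(x)$ with $\Gamma_\mu^a(x)>\eta$, and use the notation of the proof of Lemma 4.1. Set $\beta=\sigma s^\theta/(8G)$, so that $s\le\eta\beta/4$. By (6) and (8), it suffices to show that $Q-\alpha s\ge\eta\beta^2/2$.

Suppose first that $\alpha>\beta$. Then $P\le s/\alpha\le\eta/4$, and so $R>3\eta/4$. Therefore
$$
Q-\alpha s=\alpha^2(R-s/\alpha)\ge\eta\beta^2/2 .
$$

Suppose now that $\alpha\le\beta$. Write $E=E_a^\mu(x)$, let $y$ be the minimizer defining it, and put $r=\|y-x\|$. Strong convexity gives $\mu r^2/2\le E$, so that
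$$
r\le\frac{2E}{\sqrt{2\mu E}}\le\frac{2E}{\sigma s^\theta}.
$$
Using this $y$ in the definition of $Q$, and recalling that $\sigma s^\theta\le G$, we obtain
$$
Q\ \ge\ -\alpha Gr+(1-\alpha)E-\alpha\frac{\mu r^2}2\ \ge\ E\Big(1-\frac{4\alpha G}{\sigma s^\theta}\Big)\ \ge\ \frac E2\ \ge\ \frac{16G^2\beta^2}\mu .
$$
Assumption 3(a) also gives $\eta<R_a^\mu(x,0)\le G^2/(2\mu)$. Hence $Q\ge32\eta\beta^2$, whereas $\alpha s\le\eta\beta^2/4$. ∎

**Theorem 5.1.** *Let Assumptions 1–3 hold, with $c(x^0)<0$ and $\Delta<\infty$.*

- (a) *For every $\eta>0$, an iterate with $\Gamma_{\mu^k}(x^k)\le\eta$ is reached after at most $\Delta/\min\{s_0,s_\eta/2\}$ serious steps. For small $\eta$, this number is*
$$
2\Delta\Big(\frac{32G}{\sigma\eta}\Big)^{1/(1-\theta)} . \tag{12}
$$
- (b) *Every cluster point of $\{x^k\}$ is K-critical.*

*Proof.* First, $s_\eta\le\eta\sigma s_\eta^\theta/(32G)\le\eta$. Consider a serious step with gap above $\eta$. If $s_k>s_\eta$, then (10) gives $\delta_k\ge s_\eta/2$. If $s_k\le s_\eta$, then (11) gives $\delta_k\ge s_k$. Since $s_{k+1}\ge\delta_k$, induction shows that $\delta_k\ge\min\{s_0,s_\eta/2\}$ as long as the gap stays above $\eta$. As $\sum_k\delta_k\le\Delta$, item (a) follows.

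For (b) we use a length estimate in the spirit of [5], applied to the slack instead of the objective. Suppose that a cluster point $\bar x$ is not K-critical. Then there are $r,\eta>0$ such that $\Gamma_{\mu'}>\eta$ at all feasible points of the closed ball $B$ with center $\bar x$ and radius $r$. Here $\mu'$ is the final prox-parameter.

Since $\delta_k\to0$, the first paragraph shows that $s_k\le s_\eta$ for all large $k$ with $x^k\in B$. For these $k$, with $d_k=\|x^{k+1}-x^k\|$ and positive constants $a_1,a_2$, Lemma 5.1 gives
$$
s_{k+1}\ge\delta_k\ge s_k+a_1s_k^{2\theta}+a_2d_k^2 . \tag{13}
$$
The sequence cannot eventually stay in $B$, because $\delta_k$ would then be increasing. So there are arbitrarily large $p<q$ with $\|x^p-\bar x\|\le r/2$, $x^p,\dots,x^{q-1}\in B$ and $x^q\notin B$.

Let $p\le k<q$. If $\delta_k\le2s_k$, then (13) gives $\delta_k-s_k\ge2\sqrt{a_1a_2}\,s_k^\theta d_k\ge\sqrt{a_1a_2}\,\delta_k^\theta d_k$. By concavity,
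$$
\delta_k^{1-\theta}-s_k^{1-\theta}\ge(1-\theta)\sqrt{a_1a_2}\,d_k .
$$
If $\delta_k>2s_k$, then $\sqrt{\delta_k}-\sqrt{s_k}\ge\sqrt{\delta_k}/4\ge\sqrt{a_2}\,d_k/4$.

With $\chi(t)=t^{1-\theta}+\sqrt t$, both cases give $\chi(\delta_k)-\chi(s_k)\ge a_3d_k$ for a constant $a_3>0$. Summing and using $\delta_k\le s_{k+1}$, we get
$$
a_3r/2\le a_3\sum_{k=p}^{q-1}d_k\le\chi(\delta_{q-1}).
$$
This contradicts $\delta_k\to0$. ∎

### 5.1 Checking the Regularity Assumption

We use the nonsmooth Łojasiewicz inequality of [8, Thm. 3.1]. Let $h$ be subanalytic, with closed domain on which it is continuous, and let $\partial h$ be its limiting subdifferential. For each $p\in{\rm dom}\,h$, there are $\theta\in[0,1)$ and $\sigma_0>0$ such that
$$
{\rm dist}(0,\partial h(y))\ge\sigma_0|h(y)-h(p)|^\theta
$$
for all $y\in{\rm dom}\,h$ near $p$ with $h(y)\ne h(p)$. The cited theorem treats critical points $p$. At other points the inequality follows because the graph of $\partial h$ is closed.

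**Proposition 5.1.** *Let $X$ be compact and subanalytic, let $\mathcal G$ be a finite family of continuous subanalytic functions, and let $\ell\ge0$. Suppose that for each $x\in X$ and $a\in A_0(x)$ there is $g\in\mathcal G$ with*
$$
g(x)=c(x),\qquad C_a(y;x)\le g(y)+\tfrac\ell2\|y-x\|^2\quad\forall y\in X .
$$
*Then Assumption 3(b) holds for some $\theta$, $\sigma$ and $\bar s$.*

*Proof.* Cover the zero sets of the functions $g+{\rm i}_X$ by finitely many neighborhoods on which the above inequality holds. This gives $\theta<1$, $\sigma_0>0$ and $t_0\in(0,1]$ such that
$$
{\rm dist}(0,\partial(g+{\rm i}_X)(y))\ge\sigma_0|g(y)|^\theta\quad\text{if }g\in\mathcal G,\ y\in X,\ 0<|g(y)|\le t_0 .
$$
Let $0<s=-c(x)\le t_0/2$, take $a$ and $g$ as in the statement, and put $M=\mu^0+\ell$. Let $y$ minimize $g+M\|\cdot-x\|^2$ over $X$. Then
$$
D:=g(x)-g(y)\ge M\|y-x\|^2,\qquad E_a^{\mu^0}(x)\ge D-\tfrac M2\|y-x\|^2\ge D/2 .
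$$
If $D>t_0/2$, then $D\ge(t_0/2)s^{2\theta}$. Otherwise $s\le|g(y)|\le t_0$. Since $2M(x-y)\in\partial(g+{\rm i}_X)(y)$, we then have $D\ge\sigma_0^2s^{2\theta}/(4M)$. ∎

The objective need not be subanalytic. The normalization $\sigma\bar s^{\,\theta}\le G$ can always be arranged by increasing $G$.

### 5.2 Particular Instances

*Case 1 (smooth programs):* Let $X=\mathbb R^n$ and $c=\max_{i\le m}c_i$, where $f$ and the $c_i$ have Lipschitz gradients and are linearized in the model. Exchanging maximization and minimization in (3) gives
$$
R^\mu(x,u)=\min_{w}\Big\{(1+u)u\sum_iw_i\big(c(x)-c_i(x)\big)+\frac1{2\mu}\Big\|\nabla f(x)+u\sum_iw_i\nabla c_i(x)\Big\|^2\Big\},
$$
where $w$ ranges over the unit simplex. Setting $u_i=uw_i$, we obtain
$$
\Gamma_\mu(x)\ \ge\ \inf_{u_i\ge0}\Big\{\sum_iu_i|c_i(x)|+\frac1{2\mu}\Big\|\nabla f(x)+\sum_iu_i\nabla c_i(x)\Big\|^2\Big\}.
$$
K-critical points therefore satisfy the complementary approximate KKT condition of [3]. They are KKT points under the associated constraint qualification of [2], which is weaker than that of Mangasarian–Fromovitz. Under Assumption 3, Theorem 5.1 gives a feasible $\varepsilon$-KKT point in the sense of [13] within $O(\varepsilon^{-2/(1-\theta)})$ iterations.

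*Case 2 (sums of maxima):* In [18, Sect. 5], $f$ and $c$ are sums of maxima of convex plus weakly concave functions, and the weakly concave components are linearized. Assumption 2 holds with $A_0(x)=A(x)$, so Theorem 4.1 applies.

Assumption 3 holds as well under the following conditions:

- $X$ is a polytope, and the convex components of $c$ are subanalytic;
- each weakly concave component of $c$ is a finite minimum of subanalytic functions with locally Lipschitz gradients;
- the oracle returns gradients of active members of these minima.

Indeed, Proposition 5.1 applies with the family $\mathcal G$ obtained by replacing each minimum with one of its members. Assumption 3(a) holds because subgradients are bounded on $X$.

*Case 3 (difference-of-convex and classification problems):* The models of [18, Sects. 6 and 7] satisfy Assumption 2 with $\bar\mu=0$. Theorem 4.1 thus applies to the original method. In the first of these settings, $A_0(x^k)$ consists of all pairs of pieces active at $x^k$. The single number $\gamma_k$ bounds the gap for all of these pairs, with no pointwise Slater condition.

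## 6 Optimality of the Rates

Let $\mathcal P(\mu,\Delta,s)$ be the class of problems (1), in any dimension and with a given $x^0\in X$, such that:

- $f$ is linear;
- $c=\min_{i\le N}c_i$, where each $c_i$ is $C^1$ and $c_i-\frac\mu4\|\cdot\|^2$ is concave;
- $c(x^0)\le-s$ and $f(x^0)-\inf_{X^c}f\le\Delta$.

The model consists of $f$ and the linearizations of the active pieces $c_i$. It satisfies Assumptions 1 and 2 with $\bar\mu=\mu/2$.

A method knows $X$, $f$ and $x^0$. A *query* at $x\in X$ returns $c(x)$, the active indices and the gradients of the active pieces. The output of the method counts as a query. With $\mu^0=\mu$ and $\kappa=\mu/2$, Algorithm 1 makes no null steps and uses one query per iteration.

We say that a class *requires $K$ queries* if, for every randomized method, it contains a problem on which, with probability at least $1/2$, none of the first $\lfloor K\rfloor$ queries is a feasible point with $\Gamma_\mu\le\eta$.

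**Theorem 6.1.** *Let $\mu,\Delta>0$.*

- (a) *Let $\theta\in(0,1)$ and $\sigma,G>0$. For all sufficiently small $s$ and $\eta$, the problems in $\mathcal P(\mu,\Delta,s)$ that satisfy Assumption 3 with these constants, $\bar s=s$ and $\mu^0=\mu$ require*
$$
B_\theta^{-1}\,\Delta\Big(\frac G{\sigma\eta}\Big)^{1/(1-\theta)}
$$
*queries, where $B_\theta$ depends only on $\theta$.*
- (b) *There is an absolute constant $B$ such that, if $s\le\eta\le\Delta/B$, the class $\mathcal P(\mu,\Delta,s)$ requires $B^{-1}(\eta/s)e^{\Delta/\eta}$ queries. This holds even with a single smooth piece.*

Thus (12) is optimal up to a factor depending on $\theta$, and (9) is optimal up to an absolute factor when $s_0\le\eta$.

The chain function and the random rotation below are adapted from Carmon, Duchi, Hinder and Sidford [10]. Here each piece of the constraint carries its own chain, and the next piece becomes visible only when that chain has been traversed.

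*Proof.* Rescaling $x$, we may assume that $\mu=1$. This changes neither function values, nor the gap, nor the ratio $G/\sigma$.

Fix smooth nondecreasing functions $\Psi$ and $\Phi$ as follows. The function $\Psi$ vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. The function $\Phi$ takes values in $[0,3]$, has $\Phi'\ge1$ on $[-1,1]$, and has $\Phi'=0$ outside $[-2,2]$. Put
$$
\Upsilon(p,q)=\Psi(-p)\Phi(-q)-\Psi(p)\Phi(q).
$$
Then $|\Upsilon|\le3$, and $\Upsilon$ is nonincreasing in each argument. It vanishes for $|p|\le1/2$, and $\partial_q\Upsilon\le-1$ when $|p|\ge1\ge|q|$. Let $B_0\ge1$ bound the norm of its Hessian.

The construction has parameters $\theta\in(0,1]$, an integer $N\ge1$, $0<b\le1/(8B_0)$ and $G\ge\sqrt{5\eta}$. Set
$$
\eta'=\eta+\eta^2/G^2\le1.2\,\eta,\qquad \Lambda=600\,\eta .
$$

*The chain.* Let $m$ be the largest power of two not exceeding $1/(8B_0b)$. Put $T=m+\log_2m$ and
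$$
r_j=\frac{8\sqrt\eta}m\max\{1,2^{j-m}\},\qquad j=1,\dots,T .
$$
Then $r_j\le r_{j+1}\le2r_j$, $r_T=8\sqrt\eta$ and $\sum_jr_j\le24\sqrt\eta$. For $\zeta\in\mathbb R^T$, with the convention $\zeta_0/r_0=1$, define
$$
\ell(\zeta)=4\sqrt\eta\sum_{j=1}^Tr_j\Big[\Upsilon\Big(\frac{\zeta_{j-1}}{r_{j-1}},\frac{\zeta_j}{r_j}\Big)-3\Big]\ \in[-\Lambda,0].
$$
Each summand, with its factor $4\sqrt\eta$, has Hessian norm at most $8\sqrt\eta B_0/r_1=B_0m$. Each variable occurs in at most two summands, so $b\|\nabla^2\ell\|\le2B_0mb\le1/4$.

*The profile.* Let
$$
\psi(\tau)=\min\big\{1,\ b\max\{1,\tau/(b\eta')\}^\theta\big\},
$$
and let $\varphi$ solve $\varphi'=\psi(-\varphi)$ with $\varphi(0)=0$. Then $\varphi$ is concave, $b\le\varphi'\le1$, and $\varphi(t)\le bt$ for all $t$. Moreover,
$$
\varphi(t)=bt\quad\text{for }t\ge-\eta',\qquad \varphi(t)+\eta'\varphi'(t)\le0\quad\text{for }t\le-\eta'. \tag{14}
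$$
The number $t_0=\int_0^sd\tau/\psi(\tau)$ satisfies $\varphi(-t_0)=-s$.

*The problem.* Let $\xi_{i,j}\in\mathbb R^n$, for $i\le N$ and $j\le T$, be orthonormal. For $x=(z,w)\in\mathbb R\times\mathbb R^n$, set
$$
\ell_i(w)=\ell\big(\langle\xi_{i,1},w\rangle,\dots,\langle\xi_{i,T},w\rangle\big),\qquad
p_i(w)=\frac{\|w\|^2}8+5\Lambda\sum_{k<i}\Big(\frac34-\frac{\langle\xi_{k,T},w\rangle}{r_T}\Big),
$$
$$
f(x)=-Gz,\qquad c_i(x)=\varphi\big(Gz+p_i(w)\big)+b\,\ell_i(w),\qquad x^0=(-t_0/G,\,0).
$$
Write $h_i=p_i+\ell_i$. There is a bound $W$ on $\|\nabla h_i(w)-w/4\|$ that depends neither on $n$ nor on the vectors $\xi_{i,j}$. Take $X=\mathbb R\times\{\|w\|\le D\}$ with $D=4W+9\sqrt\eta$.

**Claim 1: With $B_1=3\cdot10^5$, the problem belongs to $\mathcal P(1,\Delta,s)$ if $t_0+B_1N\eta\le\Delta$.**

The function $\varphi$ is an infimum of affine functions with slopes in $[b,1]$. Hence $\varphi(Gz+p_i(w))-\|w\|^2/8$ is concave. So is $b\ell_i(w)-\|w\|^2/8$, and therefore so is $c_i-\|\cdot\|^2/4$. Also $c(x^0)\le c_1(x^0)\le-s$.

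Completing squares gives
$$
p_i\ge h_i\ge-2(i-1)(5\Lambda/r_T)^2-\Lambda\ge-B_1N\eta .
$$
If $c_i(x)\le0$, then either $Gz+p_i(w)\le0$ or, by (14), $Gz+h_i(w)\le0$. In both cases $f(x)\ge-B_1N\eta$. Since $f(x^0)=t_0$, the claim follows.

**Claim 2: If $x$ is feasible and $\Gamma_1(x)\le\eta$, then $\langle\xi_{N,T},w\rangle\ge r_T$.**

Let $i$ be active at $x$, and put $t=Gz+p_i(w)$. If $t\le-\eta'$, then (14) and $\ell_i\le0$ show that $y=x+(\eta'/G,0)$ satisfies $C_i(y;x)\le0$. Lemma 3.1(iii) would give
$$
\Gamma_1(x)\ge\eta'-\frac{\eta'^2}{2G^2}>\eta .
$$
Hence $t>-\eta'$, and $c_i=b(Gz+h_i(w))$ near $x$.

Suppose that a unit vector $\omega$ satisfies
$$
\langle\nabla h_i(w),\omega\rangle\le-2\sqrt\eta,\qquad\|w+\sqrt\eta\,\omega\|\le D . \tag{15}
$$
Then $y=x+(2\eta/G,\sqrt\eta\,\omega)$ lies in $X$ and has $C_i(y;x)\le0$. This would give
$$
\Gamma_1(x)\ge2\eta-\frac{2\eta^2}{G^2}-\frac\eta2>\eta .
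$$
So no unit vector satisfies (15). In particular $\|w\|\le D-\sqrt\eta$, since otherwise $\omega=-w/\|w\|$ would satisfy it. The second condition in (15) therefore holds for every unit vector.

Put $\zeta_j=\langle\xi_{i,j},w\rangle$, so that
$$
\langle\nabla h_i(w),\xi_{i,j}\rangle=\partial_j\ell(\zeta)+\zeta_j/4 .
$$
If $|\zeta_j|<r_j$ for some $j$, then the smallest such $j$ has $\partial_j\ell(\zeta)\le-4\sqrt\eta$ and $\zeta_j/4\le2\sqrt\eta$, so $\xi_{i,j}$ satisfies (15). If $\zeta_T\le-r_T$, then $\xi_{i,T}$ satisfies (15), because $\partial_T\ell\le0$. We conclude that $\zeta_T\ge r_T$.

If $i<N$, this gives $h_{i+1}(w)-h_i(w)\le-5\Lambda/4+\Lambda<0$. Then
$$
c_{i+1}(x)\le b\big(Gz+h_{i+1}(w)\big)<c_i(x),
$$
although $i$ is active. Hence $i=N$.

**Claim 3: The instances so constructed require $NT$ queries, and $NT\ge N/(16B_0b)$.**

List the vectors $\xi_{i,j}$ lexicographically as $\xi^1,\dots,\xi^{NT}$. Let $\xi^q=\xi_{i,j}$, and suppose that
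$$
|\langle\xi^l,w\rangle|<r_1/2\qquad\text{for all }l\ge q. \tag{16}
$$
Then $p_{k+1}(w)-p_k(w)>5\Lambda/4$ for $i\le k<N$. Since $\varphi'\ge b$, all pieces after the $i$th are inactive. In $\ell_i$, the terms $\Upsilon$ with index greater than $j$ vanish near $w$. At such a point, the oracle therefore agrees with the oracle $\mathcal O_q$ obtained by deleting those pieces and terms. The oracle $\mathcal O_q$ depends only on $\xi^1,\dots,\xi^q$.

Choose the orthonormal family uniformly at random, and consider an auxiliary run in which query $q$ is answered by $\mathcal O_q$. The $q$th query $(z^q,w^q)$ of this run depends only on the method's random seed and on $\xi^1,\dots,\xi^{q-1}$. Conditionally on these, each $\xi^l$ with $l\ge q$ is uniform on the unit sphere of a subspace of dimension at least $n-NT$. By Chebyshev's inequality,
$$
\mathbb P\big(|\langle\xi^l,w^q\rangle|\ge r_1/2\big)\le\frac{4D^2}{r_1^2(n-NT)} .
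$$
For large $n$, a union bound shows that, with probability at least $1/2$, each $w^q$ with $q\le NT$ satisfies (16).

On this event, the true run and the auxiliary run coincide by induction. By Claim 2, none of their first $NT$ queries is a feasible point with $\Gamma_1\le\eta$. Averaging over the orthonormal family yields one fixed hard instance. Finally, $T\ge m\ge1/(16B_0b)$.

**Claim 4: The parameters can be chosen to give (a) and (b).**

For (a), put $\beta=601\sigma/G$, and define $b$ and $N$ by
$$
b\eta'=(\beta\eta')^{1/(1-\theta)},\qquad N=\lfloor\Delta/(2B_1\eta)\rfloor .
$$
For small $\eta$ these parameters are admissible, and $N\ge\Delta/(4B_1\eta)$. We have $\psi(\tau)=\min\{1,\beta\max\{\tau,b\eta'\}^\theta\}$, so
$$
t_0\le s+\frac{s^{1-\theta}}{(1-\theta)\beta}.
$$
For small $s$, this gives $t_0\le\Delta/2$, and also $\sigma s^\theta\le G$. Hence Claim 1 applies.

Assumption 3(a) is clear. To check 3(b), let $-s\le c(x)<0$, let $i$ be active, and put $t=Gz+p_i(w)$. Then
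$$
|c(x)|\le-\varphi(t)+b\Lambda\le601\max\{-\varphi(t),b\eta'\},
$$
and therefore $G\varphi'(t)\ge\sigma|c(x)|^\theta$. Moving only the variable $z$ shows that $2E_i^1(x)\ge(G\varphi'(t))^2$, which proves 3(b). Claim 3 now gives the lower bound
$$
\frac N{16B_0b}\ \ge\ \frac{\Delta}{64B_0B_1}\,(\beta\eta')^{-1/(1-\theta)} ,
$$
and (a) follows.

For (b), take $\theta=1$, $N=1$, $G^2=\Delta$ and
$$
b=\frac s{\eta'}\exp\Big(1-\frac{\Delta-B_1\eta}{\eta'}\Big).
$$
If $s\le\eta$ and $\Delta/\eta$ exceeds an absolute constant, these parameters are admissible and $b\eta'\le s$. Then
$$
t_0=\eta'\Big(1+\log\frac s{b\eta'}\Big)=\Delta-B_1\eta,
$$
so Claim 1 applies. Since $\Delta/\eta'\ge\Delta/\eta-1$, we have $1/b\ge e^{-B_1-2}(\eta/s)e^{\Delta/\eta}$. Claim 3 completes the proof. ∎

## 7 Conclusions

From a strictly feasible iterate, the proximal method with improvement function computes feasible points with arbitrarily small unscaled KKT gap, and it certifies them from function values alone. No constraint qualification or bound on the multipliers is needed. One parameter setting attains the optimal rate for every Łojasiewicz exponent $\theta\in(0,1)$ and the optimal exponent in the general case.

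The bounds count model subproblems, not the work needed to solve them, and the lower bounds require large dimension. Without Assumption 3, K-criticality is proved only for the cluster points of the best iterates $\hat x^k$. Whether it holds for all cluster points of $\{x^k\}$ is left open.
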